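\documentclass[10pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{indentfirst}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}

\title{Minimax power of likelihood ratio tests for high dimensional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax power of the identity test against all normal alternatives with $\tr(\Sigma_p)-\log|\Sigma_p|-p\ge b$, when $p/n\to y\in(0,\infty)$. For $y<1$, the likelihood ratio test (LRT) is asymptotically minimax if and only if $b$ is an integer multiple of $b_0=-y-\log(1-y)$. Its shortfall on the probit scale is of exact order $\dist(b,b_0\mathbb{Z})^2/b$, and no test is minimax for all $b$. For $b<b_0$, and for every $b$ when $y\ge1$, an explicit ridge version of LRT is minimax and the minimax power has a closed form. In general the problem reduces to a one-parameter family of alternatives with finitely many spikes, all smaller than one. The same criterion holds for the LRT of sphericity.
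\end{abstract}

\section{Introduction}
Many tests for the structure of a high dimensional covariance matrix are now available, and a basic question is which of them cannot be improved. Suppose that $X_1,\cdots,X_n$ is a random sample from $N_p(\mu,\Sigma_p)$ with $\mu$ unknown, that $p/n\to y\in(0,\infty)$, and that we wish to test
\begin{equation}\label{h0}
H_0:~\Sigma_p=I_p\quad vs\quad H_1:~\Sigma_p\neq I_p.
\end{equation}
Most procedures estimate either Stein's loss, which is twice the Kullback--Leibler divergence,
\[
L_l(\Sigma_p)=\tr(\Sigma_p)-\log|\Sigma_p|-p,
\]
or the quadratic loss
\[
L_q(\Sigma_p)=\tr(\Sigma_p-I_p)^2.
\]

For $L_q$ there is a theory of optimality. \cite{CM} found the minimax separation rate, and \cite{BZ} obtained sharp constants under decay conditions on the entries. Recently \cite{HPT} proved that the corrected quadratic test maximizes weighted average power against dense alternatives. The loss $L_l$ leads to the likelihood ratio test (LRT), calibrated for large $p$ by \cite{Bai09}, and here the evidence is mixed. \cite{CM} showed that LRT is beaten in worst-case power when alternatives are separated in $L_q$. \cite{OMH13,OMH14} showed that it lies well below the power envelope for finitely many positive spikes, and \cite{CNL} reported gains from regularizing it. On the other hand, \cite{WCM} proved that its limiting power depends on the alternative only through $L_l(\Sigma_p)$. They argued that comparisons at positive spikes overlook its sensitivity to small eigenvalues.

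These results do not say whether LRT is optimal for its own loss. \cite{HJS} established the power formula uniformly over all $\Sigma_p$, for both the identity and the sphericity tests. They left open what the optimal power curve is and whether LRT attains it. Since LRT has constant limiting power on each level set of $L_l$, it is the natural candidate for a minimax test against $\{L_l(\Sigma_p)\ge b\}$.

In this work we solve that minimax problem, with no restriction on the rank or the norm of the alternatives. For $y<1$, LRT is minimax exactly when
\[
\frac{b}{-y-\log(1-y)}\in\{1,2,3,\cdots\}.
\]
The integer is the multiplicity of the eigenvalue $1-y$ in a least favourable covariance matrix. For every $b$ and $y$ we identify the limiting minimax power, and we find the exact order of the amount by which LRT misses it. The main step is a comparison inequality for spectra, which reduces the whole alternative to one curve. The spikes on this curve are all smaller than one. Thus small eigenvalues, which \cite{WCM} singled out as favourable to LRT, are the hardest alternatives at a given Stein loss.

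Section 2 states the results and Section 3 gives some numerical values. The proofs are collected in the Appendix.

\section{Main Results}
Let $S_n=\frac1{n-1}\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)'$ and $y_n=p/n$. We fix $\alpha\in(0,1)$, and write $\Phi$ for the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Put
\[
\ell(t)=-t-\log(1-t),\qquad t<1.
\]
If $\theta_1,\cdots,\theta_p$ are the eigenvalues of $I_p-\Sigma_p$, then $L_l(\Sigma_p)=\sum_i\ell(\theta_i)$. Note that a positive $\theta_i$ corresponds to an eigenvalue of $\Sigma_p$ below one. For $y<1$ let
\[
b_0=\ell(y),\qquad \sigma^2=2b_0,
\]
and for $y\ge1$ let $b_0=\infty$. When $y<1$, LRT is
\begin{equation}\label{lrt}
\phi=I\Big(\frac{\tr(S_n)-\log|S_n|-p-p\,d(y_n)-\mu_n}{\sqrt{2\ell(y_n)}}>z_{1-\alpha}\Big),
\end{equation}
where $d(x)=1+(1/x-1)\log(1-x)$ and $\mu_n=-y_n-\frac32\log(1-y_n)$. Its power is known.

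\begin{thm}[\citealp{WCM,HJS}]\label{thm1}
When $y\in(0,1)$,
\[
\sup_{\mu,\Sigma_p}\Big|E_{\mu,\Sigma_p}\phi-\Phi\Big(\frac{L_l(\Sigma_p)}{\sigma}-z_{1-\alpha}\Big)\Big|\to0.
\]
\end{thm}

For $b>0$ the minimax power is
\[
\beta_n(b)=\sup_{\psi_n}\ \inf\{E_{\mu,\Sigma_p}\psi_n:\ \mu\in\mathbb{R}^p,\ L_l(\Sigma_p)\ge b\},
\]
where the supremum is over all, possibly randomized, level $\alpha$ tests of (\ref{h0}).

To describe the limit, associate with each finite vector $\theta$ the sequence
\[
\nu_k(\theta)=\frac1{\sqrt{2k}}\sum_i\Big(\frac{\theta_i}{\sqrt y}\Big)^k,\qquad k=2,3,\cdots.
\]
If all coordinates of $\theta$ and $\vartheta$ lie in $(-\sqrt y,\sqrt y)$, the sequences are square summable and
\begin{equation}\label{inner}
\langle\nu(\theta),\nu(\vartheta)\rangle=\frac12\sum_{i,j}\ell\Big(\frac{\theta_i\vartheta_j}{y}\Big).
\end{equation}
In the \emph{Gaussian model} one observes $Z=(Z_2,Z_3,\cdots)$ with independent $Z_k\sim N(\nu_k(\theta),1)$. Expectation in this model is denoted by $\EE_\theta$.

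If $b\le b_0$, put $m=0$ and let $\cA(b)$ consist of the single number $a\in(0,1)$ with $\ell(a)=b$. Otherwise let $m\ge1$ be the integer with $mb_0<b\le(m+1)b_0$, and let $\cA(b)$ be the arc
\[
\cA(b)=\{(a,\cdots,a,\tilde a)\in\mathbb{R}^{m+1}:\ 0\le\tilde a\le a<\sqrt y,\ \ m\ell(a)+\ell(\tilde a)=b\}.
\]

\begin{thm}\label{thm2}
For every $y\in(0,\infty)$ and $b\in(0,\infty)$,
\begin{equation}\label{value}
\lim_{n\to\infty}\beta_n(b)=\beta(b):=\sup_{\psi:\,\EE_0\psi\le\alpha}\ \inf_{\vartheta\in\cA(b)}\EE_\vartheta\psi(Z),
\end{equation}
where $\psi$ ranges over tests in the Gaussian model.
\end{thm}

Thus dense alternatives, positive spikes and spikes of three or more different sizes add nothing to the difficulty of the problem. The matrices behind $\cA(b)$ have the spikes $1-\vartheta_j$, and their other eigenvalues share a value $1+O(1/p)$ which makes the trace equal to $p$.

We call a sequence of tests \emph{minimax at $b$} if its size is at most $\alpha+o(1)$ and its smallest power over $\{L_l(\Sigma_p)\ge b\}$ is at least $\beta(b)-o(1)$. When $b<b_0$ there is a simple minimax test.

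\begin{thm}\label{thm3}
Suppose that $0<b<b_0$, which is no restriction if $y\ge1$. Let $a\in(0,1)$ solve $\ell(a)=b$, put $\gamma=(1-a)(y-a)/a$, and let $v_n$ be the root in $(0,1)$ of $\gamma v=(1-v)(1-\frac{p}{n-1}v)$. Then
\[
\beta(b)=\Phi\Big(\sqrt{\tfrac12\ell(a^2/y)}-z_{1-\alpha}\Big),
\]
and the level $\alpha$ test which rejects for large values of
\[
R_n=v_n\tr(S_n)-\log|S_n+\gamma I_p|
\]
is minimax at $b$.
\end{thm}

For $y<1$ and $b\uparrow b_0$, we have $\gamma\to0$ and $\lim_n v_n=a/y\to1$, so $R_n$ turns into the LRT statistic. For $y>1$ the minimax power stays below $\Phi(\sqrt{\ell(1/y)/2}-z_{1-\alpha})<1$ however large $b$ is. The form of $R_n$ is the one obtained by formally putting a negative spike into the scale invariant likelihood expansion of \cite{OMH14}. It differs from the regularized LRT of \cite{CNL} in the weight on the trace.

We now come to LRT itself. Write $\beta(b)=\Phi(D(b)-z_{1-\alpha})$. By Theorem \ref{thm1}, the corresponding shift for LRT is $b/\sigma$.

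\begin{thm}\label{thm4}
Let $y\in(0,1)$.
\begin{itemize}
\item[(1)] There is a constant $C=C(y,\alpha)$ such that for all $b>0$,
\begin{equation}\label{gap}
\frac{\dist(b,b_0\mathbb{Z})^2}{C\,b}\le D(b)-\frac b\sigma\le\frac{C\dist(b,b_0\mathbb{Z})^2}{b}.
\end{equation}
In particular, LRT is minimax at $b$ if and only if $b/b_0$ is an integer.
\item[(2)] If $\psi_n$ is minimax at $kb_0$ for one integer $k\ge1$, then $E_{0,I_p}|\psi_n-\phi|\to0$, and for every $b>0$ its smallest power over $\{L_l(\Sigma_p)\ge b\}$ is at most $\Phi(b/\sigma-z_{1-\alpha})+o(1)$. Hence no sequence of tests is minimax at every $b$.
\end{itemize}
\end{thm}

The reason for the integers can be read from (\ref{inner}). Taking for $\vartheta$ the single number $y$ gives
\[
\langle\nu(\theta),\nu(y)\rangle=\frac12\sum_i\ell(\theta_i).
\]
The alternatives of loss $b$ therefore lie in a hyperplane with normal $\nu(y)$, and LRT looks along this normal. The point of the hyperplane nearest to the origin is $(b/b_0)\nu(y)$. It describes a matrix with $b/b_0$ eigenvalues equal to $1-y$, which makes sense only if $b/b_0$ is an integer. There is a finite sample precedent for the Bayes property of LRT that appears here: \cite{KS} obtained determinant criteria as Bayes tests by mixing over low rank perturbations of the precision matrix.

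Finally, consider the hypothesis that $\Sigma_p$ is an unknown multiple of $I_p$. The appropriate loss is
\[
L_s(\Sigma_p)=\min_{\kappa>0}L_l(\Sigma_p/\kappa)=p\log(\tr(\Sigma_p)/p)-\log|\Sigma_p|,
\]
and the LRT (Mauchly's test) is (\ref{lrt}) with $S_n$ replaced by $pS_n/\tr(S_n)$.

\begin{thm}\label{thm5}
When $y\in(0,1)$, Theorems \ref{thm2} and \ref{thm4} hold for testing sphericity against $\{L_s(\Sigma_p)\ge b\}$, with the same $b_0$ and $\beta(b)$ and with Mauchly's test in place of $\phi$.
\end{thm}

\section{Numerical Comparisons}
Table \ref{tab} evaluates the limiting formulas; no simulation is involved. An entry $D$ stands for the power $\Phi(D-z_{1-\alpha})$. For the test of \cite{CM} (CM test) we give the shift $a^2/(2y)$ at $\Sigma_p=\mathrm{diag}(1-a,1,\cdots,1)$, where $a>0$ and $\ell(a)=b$. This value follows from their Proposition 2 and bounds the worst case of that test from above. For $b>b_0$ with $b/b_0$ not an integer we have no closed form for (\ref{value}). The upper end of the interval in the second row is the Neyman--Pearson bound $\|\nu(a,a)\|$ with $2\ell(a)=b$.

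\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
$y$ & $b$ & CM & LRT & minimax\\
\hline
0.5 & $b_0$ & 0.250 & 0.311 & 0.311\\
0.5 & $1.5\,b_0$ & 0.338 & 0.466 & in $(0.466,\,0.469)$\\
0.5 & $8\,b_0$ & 0.836 & 2.486 & 2.486\\
0.9 & 0.3 & 0.193 & 0.179 & 0.225\\
0.99 & 1 & 0.358 & 0.372 & 0.520\\
2 & 1 & 0.177 & undefined & 0.204\\
\hline
\end{tabular}
\caption{Limiting shifts against $\{L_l(\Sigma_p)\ge b\}$.}
\label{tab}
\end{table}

At $\alpha=0.05$, the third row means that LRT guarantees power $0.80$, that no test guarantees more, and that the CM test guarantees at most $0.21$. The second row shows that the shortfall of LRT between two multiples of $b_0$ can be very small. It is substantial when $y$ is close to one and $b<b_0$, which is where Theorem \ref{thm3} supplies the replacement.

\section{Appendix}
Throughout, $N=n-1$ and $c=p/N$. We write $\|\cdot\|_F$ for the Frobenius norm and $E_I$ for $E_{0,I_p}$. The eigenvalues of $\Sigma_p$ are $\lambda_i=1-\theta_i$, and $H_p$ is their empirical distribution. The constant $C$ may change from line to line. We may write $S_n=\Sigma_p^{1/2}YY'\Sigma_p^{1/2}$, where $Y$ is $p\times N$ with independent $N(0,1/N)$ entries.

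\subsection{Preliminary lemmas}
Put $x(t)=1/(1-t)$. For $v\ge0$, $t<1$ and $vt<1$, differentiation gives
\begin{equation}\label{kv}
\frac{d}{dt}\ell(vt)=k_v(t)\ell'(t),\qquad k_v(t)=\frac{v^2}{v+(1-v)x(t)}.
\end{equation}
The denominator equals $(1-vt)/(1-t)>0$. So $k_v$ is a convex function of $x(t)$, nonincreasing for $v\le1$ and nondecreasing for $v\ge1$.

\begin{lem}\label{lem1}
\begin{itemize}
\item[(1)] $\|\Sigma_p-I_p\|_F\le C(1+L_l(\Sigma_p))$ with an absolute constant $C$.
\item[(2)] If $\sum_i\ell(\theta_i)=\ell(a)$ with $a>0$, and $0<v\le1$, then $\sum_i\ell(v\theta_i)\ge\ell(va)$.
\end{itemize}
\end{lem}
\noindent\emph{Proof.} Part (1) follows by summing $t^2\le C(\ell(t)+\ell(t)^2)$. For (2), by (\ref{kv}) the ratio $\ell(vt)/\ell(t)$ is the average of $k_v$, with weight $|\ell'|$, over the interval between $0$ and $t$. It is therefore nonincreasing in $t$. Since every $\theta_i\le a$, we have $\ell(v\theta_i)\ge\ell(\theta_i)\ell(va)/\ell(a)$, and we sum over $i$. \hfill$\square$

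\medskip
Let $F^{c,H_p}$ be the generalized Mar\v{c}enko--Pastur law. The Stieltjes transform $\underline m(z)$ of $(1-c)\delta_0+cF^{c,H_p}$ satisfies
\begin{equation}\label{mp}
z=-\frac1{\underline m}+\frac1N\sum_{i=1}^p\frac{\lambda_i}{1+\lambda_i\underline m}.
\end{equation}
We use the following case of Theorem 1.1 of \cite{BS}. Suppose that $\|\Sigma_p\|$ is bounded and $H_p\to\delta_1$ weakly; by Lemma \ref{lem1} this holds if $L_l(\Sigma_p)$ is bounded. Then, for finitely many functions $f$ analytic near $[0,\infty)$, the variables
\begin{equation}\label{lss}
\tr f(S_n)-p\int f\,dF^{c,H_p}
\end{equation}
have a joint normal limit which does not depend on the sequence $\Sigma_p$. The limiting covariance is
\[
-\frac1{2\pi^2}\oint\!\!\oint\frac{f(z_1)g(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,d\underline m(z_1)\,d\underline m(z_2),
\]
where $\underline m$ is taken at $(y,\delta_1)$ and the two disjoint contours enclose the support. Substitute $\underline m=-1/(1-\sqrt y\zeta)$, so that $z=1+y-\sqrt y(\zeta+\zeta^{-1})$. The kernel becomes $d\zeta_1d\zeta_2/(\zeta_1-\zeta_2)^2$, and expanding it shows that the covariance equals
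\begin{equation}\label{cov}
2\sum_{k\ge1}k\hat f_k\hat g_k,
\end{equation}
where $\hat f_k$ is the coefficient of $\zeta^k$ in the Laurent series of $f(z)$ on $|\zeta|=1$.

Define the polynomial $f_k$ by $f_k(1+c-\sqrt c(\zeta+\zeta^{-1}))=\zeta^k+\zeta^{-k}$. Its coefficients converge, so the theorem applies to it. With $M_k$ the mean of the limit law of (\ref{lss}) for $f_k$, put
\[
T_k=\frac1{\sqrt{2k}}\Big(\tr f_k(S_n)-p\int f_k\,dF^{c,\delta_1}-M_k\Big),\qquad T=(T_2,T_3,\cdots).
\]
That these Chebyshev polynomials diagonalize the covariance is classical \citep{CD}. For finitely many spikes, the centering in the next lemma was expanded by \cite{WSY}.

\begin{lem}\label{lem2}
If $L_l(\Sigma_p)$ is bounded and $|\tr(\Sigma_p)-p|\le p^{1/4}$, then for each fixed $K$ the variables $T_k-\nu_k(\theta)$, $2\le k\le K$, converge jointly to independent standard normal variables.
\end{lem}
\noindent\emph{Proof.} By (\ref{cov}), it suffices to show that
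\begin{equation}\label{center}
p\int f_k\,d(F^{c,H_p}-F^{c,\delta_1})=\sum_i(\theta_i/\sqrt c)^k+o(1).
\end{equation}
Indeed $\sum_i|\theta_i|^k$ is bounded, so $c$ may then be replaced by $y$ on the right. With $w=-1/\underline m$, equation (\ref{mp}) reads
\[
z=z_0(w)+\frac{w^2}{N}\Delta(w),\quad z_0(w)=w+\frac{cw}{w-1},\quad \Delta(w)=\sum_i\Big(\frac1{w-\lambda_i}-\frac1{w-1}\Big).
\]
Let $\tilde f_k$ be a primitive of $f_k$. Cauchy's formula and an integration by parts show that the left side of (\ref{center}) is
\[
\frac N{2\pi i}\oint\Big\{\tilde f_k\Big(z_0(w)+\frac{w^2}N\Delta(w)\Big)-\tilde f_k(z_0(w))\Big\}\frac{dw}{w^2},
\]
taken over a fixed large circle. On this circle
\[
|\Delta(w)|\le C(|\tr(\Sigma_p)-p|+\|\Sigma_p-I_p\|_F^2)=O(p^{1/4}).
\]
The integral is therefore $(2\pi i)^{-1}\oint f_k(z_0(w))\Delta(w)dw+O(p^{-1/2})$. Putting $w=1-\sqrt c\zeta$ turns the main term into
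\[
\sum_j\frac1{2\pi i}\oint(\zeta^k+\zeta^{-k})\Big(\frac1{\zeta-\theta_j/\sqrt c}-\frac1\zeta\Big)d\zeta=\sum_j(\theta_j/\sqrt c)^k.
\]
This proves (\ref{center}). \hfill$\square$

\medskip
Next we construct the least favourable matrices. Fix $\vartheta\in[0,\min(1,\sqrt y))^r$, and put $s=\sum_j\vartheta_j$, $\eta=s/(p-r)$ and $B=\mathrm{diag}(\vartheta_j+\eta)$. For a $p\times r$ matrix $U$ with orthonormal columns, let
\begin{equation}\label{sigmaU}
\Sigma_U=(1+\eta)I_p-UBU'.
\end{equation}
Then $\tr(\Sigma_U)=p$, and $L_l(\Sigma_U)=\sum_j\ell(\vartheta_j)+(p-r)\ell(-\eta)$, where the last term is nonnegative and tends to zero. Let $\Lambda_{n,\vartheta}$ be the likelihood ratio of the sample for $N_p(0,\Sigma_U)$ against $N_p(0,I_p)$, averaged over uniformly distributed $U$. The likelihood ratio in the Gaussian model is
\[
e_\vartheta(Z)=\exp\{\langle\nu(\vartheta),Z\rangle-\|\nu(\vartheta)\|^2/2\}.
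\]
The next lemma is the analogue, for negative spikes with matched trace, of the limit theorem of \cite{OMH14}. We prove it by the second moment argument of \cite{Jan}, which \cite{BM} applied to spiked models.

\begin{lem}\label{lem3}
We have $E_I\Lambda_{n,\vartheta}^2\to\exp\|\nu(\vartheta)\|^2$. Under $N_p(0,I_p)$, the pair $(T,\Lambda_{n,\vartheta})$ converges in distribution, in the product topology, to $(Z,e_\vartheta(Z))$ under $\EE_0$. The convergence is joint over any countable set of $\vartheta$.
\end{lem}
\noindent\emph{Proof.} Let $\tilde U$ be an independent copy of $U$. For large $p$ we have $\|\Sigma_U\|<2$, and a Gaussian integration gives
\[
E_I\Lambda_{n,\vartheta}^2=E\,|I_p-(I_p-\Sigma_U)(I_p-\Sigma_{\tilde U})|^{-n/2}.
\]
Put $\omega=1-\eta^2$, $\Gamma=B(\omega I_r+\eta B)^{-1}$ and $Q=U'\tilde U$. The matrix in the determinant factors as
\[
\omega^{-1}(\omega I_p+\eta UBU')(I_p-U\Gamma U'\tilde U\Gamma\tilde U')(\omega I_p+\eta\tilde UB\tilde U'),
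\]
so the determinant is $\omega^p\,|I_r+\eta B/\omega|^2\,|I_r-\Gamma Q\Gamma Q'|$. The logarithm of the product of the first two factors is $s^2/p+O(p^{-2})$. These factors contribute $e^{-s^2/(2y)}$ to the limit.

The $r\times r$ matrix $\Xi=\sqrt p\,Q$ has density $c_p|I_r-\Xi\Xi'/p|^{(p-2r-1)/2}$ on $\{\|\Xi\|^2<p\}$, where $c_p\to(2\pi)^{-r^2/2}$. Let $\kappa=\|\Gamma\|^2$, whose limit is smaller than $\min(1,y)$. Each singular value of $\Gamma^{1/2}Q\Gamma^{1/2}$ is at most $\sqrt\kappa$ times the corresponding one of $Q$, and $1-\kappa t\ge(1-t)^\kappa$ on $[0,1]$. Hence
\[
|I_r-\Gamma Q\Gamma Q'|\ge|I_r-QQ'|^\kappa.
\]
It follows that $|I_r-\Gamma Q\Gamma Q'|^{-n/2}$ times the density of $\Xi$ is at most $C\exp(-\|\Xi\|_F^2/C)$. By dominated convergence, with independent standard normal $\xi_{ij}$,
\[
E|I_r-\Gamma Q\Gamma Q'|^{-n/2}\to E\exp\Big(\frac1{2y}\sum_{i,j}\vartheta_i\vartheta_j\xi_{ij}^2\Big)=\prod_{i,j}\Big(1-\frac{\vartheta_i\vartheta_j}y\Big)^{-1/2}.
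\]
Together with (\ref{inner}), this proves the first claim.

Let $(Z,\Lambda)$ be a subsequential limit of the tight sequence $(T,\Lambda_{n,\vartheta})$. The law of $T$ under $\Sigma_U$ does not depend on $U$. So for bounded continuous $g$ depending on finitely many coordinates, uniform integrability and Lemma \ref{lem2} give
\[
E\Lambda g(Z)=\lim E_{0,\Sigma_U}g(T)=\EE_\vartheta g(Z).
\]
Thus $E(\Lambda|Z)=e_\vartheta(Z)$. By Fatou's lemma, $E\Lambda^2\le\exp\|\nu(\vartheta)\|^2=Ee_\vartheta(Z)^2$, which forces $\Lambda=e_\vartheta(Z)$. The same argument identifies each coordinate of a joint limit. \hfill$\square$

\subsection{Proof of Theorem \ref{thm1}}
We recall the argument of \cite{WCM}, since it is needed again for Theorem \ref{thm5}. One has
\begin{equation}\label{decomp}
\tr(S_n)-\log|S_n|=\tr(YY')-\log|YY'|+L_l(\Sigma_p)+\epsilon_n,
\end{equation}
where $\epsilon_n=\tr\{(\Sigma_p-I_p)(YY'-I_p)\}$ and $E\epsilon_n^2=2\|\Sigma_p-I_p\|_F^2/N$. By Lemma \ref{lem1}, $\epsilon_n=o_P(1+L_l(\Sigma_p))$ along any sequence $\Sigma_p$. Under $H_0$ the statistic in (\ref{lrt}) is asymptotically standard normal \citep[Theorem 1]{WCM}. The result follows by passing to subsequences along which $L_l(\Sigma_p)$ converges in $[0,\infty]$. \hfill$\square$

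\subsection{Proof of Theorem \ref{thm2}}
\noindent\textbf{Step 1: no test does better than $\beta(b)$.} Choose a subsequence and level $\alpha$ tests $\psi_n$ whose smallest power tends to $\bar\beta=\limsup\beta_n(b)$. Let $\mathcal D$ be a countable dense subset of $\cA(b)$. By Lemma \ref{lem3}, along a further subsequence, $(\psi_n,T,(\Lambda_{n,\vartheta})_{\vartheta\in\mathcal D})$ converges under the null to $(\psi_\infty,Z,(e_\vartheta(Z))_{\vartheta\in\mathcal D})$. The test $\psi(Z)=E(\psi_\infty|Z)$ has level $\alpha$. The matrices (\ref{sigmaU}) belong to the alternative, so uniform integrability gives
\[
\EE_\vartheta\psi=\lim E_I(\psi_n\Lambda_{n,\vartheta})\ge\bar\beta,\qquad\vartheta\in\mathcal D.
\]
Since $\vartheta\mapsto e_\vartheta$ is continuous in $L^2$, the inequality $\EE_\vartheta\psi\ge\bar\beta$ holds on all of $\cA(b)$. Hence $\bar\beta\le\beta(b)$.

For $y\ge1$, the reverse inequality is given by the power bound in Section \ref{pf3}, which does not use Theorem \ref{thm2}. From now on let $y<1$.

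\medskip
\noindent\textbf{Step 2: comparison of spectra.} Fix $\rho\in(y,\sqrt y)$. For $0\le u\le\rho$ and a finite vector $\theta$ with coordinates in $[-\rho,\rho]$, define
\[
W(u)=\sum_{k\ge2}\nu_k(u)Z_k,\qquad G_\theta(u)=\frac12\sum_i\ell\Big(\frac{u\theta_i}y\Big),\qquad J(\theta)=\sum_ih(\theta_i),
\]
where $h(t)=t^2/(1-t)$. Note that $h'=(1+x)\ell'$. The series for $W$ converges uniformly almost surely, so $W$ is a Gaussian element of $C[0,\rho]$. By (\ref{inner}), passing from $\EE_0$ to $\EE_\theta$ shifts $W$ by $G_\theta$.

Suppose $m\ge1$, and let $\cA_\rho$ be the compact part of $\cA(b)$ on which $a\le\rho$. Define $a_j>0$ by $j\ell(a_j)=b$, so that $a_{m+1}\le y<a_m$. The arc $\cA_\rho$ is parametrized by $a\in[a_{m+1},\min(a_m,\rho)]$, and in the interior of this interval
\[
\frac{dJ}{da}=m\ell'(a)\{x(a)-x(\tilde a)\}>0.
\]
Its first endpoint is $\vartheta^-=(a_{m+1},\cdots,a_{m+1})$. Its last endpoint $\vartheta^+$ either equals $(a_m,\cdots,a_m,0)$ or has $a=\rho$.

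\begin{lem}\label{lem4}
Let $m\ge1$ and $\vartheta=(a,\cdots,a,\tilde a)\in\cA_\rho$. Let $\theta$ be a vector of any length with coordinates in $[-\rho,\rho]$ and $\sum_i\ell(\theta_i)=b$.
\begin{itemize}
\item[(1)] If $J(\theta)=J(\vartheta)$, then $G_\theta\ge G_\vartheta$ on $[0,\rho]$.
\item[(2)] If $a=\rho$, then $J(\theta)\le J(\vartheta)$.
\item[(3)] If $\tilde a\in\{0,a\}$, there is $\dot G\in C[0,\rho]$, not depending on $\theta$, with $\dot G\le0$ on $[0,y]$ and $\dot G\ge0$ on $[y,\rho]$, such that $G_\theta\ge G_\vartheta+\{J(\theta)-J(\vartheta)\}\dot G$.
\end{itemize}
\end{lem}
The proof uses the cut criterion of \cite{KN}. Extremal vectors with all nonzero coordinates but one equal are familiar from inequalities between power sums \citep{Urs}.

\medskip
\noindent\emph{Proof.} Let $n_\theta(t)$ be the number of $i$ for which $t$ lies strictly between $0$ and $\theta_i$. If $f(0)=0$ and $f'=g\ell'$, then
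\begin{equation}\label{layer}
\sum_if(\theta_i)=\int_{-\rho}^{\rho}g(t)n_\theta(t)|\ell'(t)|\,dt.
\end{equation}
The function $n_\theta$ is integer valued, and it is nonincreasing on $t>0$. Put $t_1=\min(a,\inf\{t>0:n_\theta(t)\le m\})$. Then $n_\theta\ge m+1\ge n_\vartheta$ on $(0,t_1)$, and $n_\theta\le m\le n_\vartheta$ on $(t_1,a)$, while $n_\vartheta=0$ outside $(0,a)$. So, almost everywhere,
\begin{equation}\label{signs}
n_\theta-n_\vartheta\le0\ \text{ on }(t_1,a),\qquad n_\theta-n_\vartheta\ge0\ \text{ elsewhere}.
\end{equation}

(1) Fix $u$ and put $v=u/y$. Choose $A_0,A_1$ so that
\[
\chi(t)=k_v(t)-A_0-A_1(1+x(t))
\]
vanishes at $t_1$ and $a$, with a double zero if $t_1=a$. As $k_v$ is convex in $x$, we have $\chi\le0$ on $[t_1,a]$ and $\chi\ge0$ elsewhere. By (\ref{kv}), (\ref{layer}) and (\ref{signs}),
\[
0\le\int\chi\,(n_\theta-n_\vartheta)|\ell'|\,dt=2\{G_\theta(u)-G_\vartheta(u)\}-A_1\{J(\theta)-J(\vartheta)\}.
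\]

(2) If $a=\rho$, then (\ref{signs}) gives
\[
J(\theta)-J(\vartheta)=\int_{-\rho}^\rho\{x(t)-x(t_1)\}(n_\theta-n_\vartheta)|\ell'|\,dt\le0.
\]

(3) This time choose $A_0,A_1$ so that $\chi(a)=0$ and $\int_0^a\chi\ell'\,dt=0$. Then
\[
A_1=\frac{\int_0^a\{k_v(a)-k_v(t)\}\ell'(t)\,dt}{\int_0^a\{x(a)-x(t)\}\ell'(t)\,dt},
\]
so $\dot G(u)=A_1/2$ is continuous and has the stated signs. The function $\chi$ has a zero $t_2\in(0,a)$. By convexity it is nonpositive on $[t_2,a]$ and nonnegative elsewhere. Since $\ell'(t)$ has the sign of $t$,
\[
\ell(vt)-A_0\ell(t)-A_1h(t)=\int_0^t\chi\ell'\ge0\qquad\text{for }|t|\le\rho,
\]
with equality at $t=0$ and $t=a$. Summing over the coordinates of $\theta$ and of $\vartheta$ gives (3). \hfill$\square$

\medskip
\noindent\textbf{Step 3: a test designed for the arc works off the arc.}

\begin{lem}\label{lem5}
There is a level $\alpha$ test $\psi$ in the Gaussian model such that $\EE_\theta\psi\ge\beta(b)$ for every finite vector $\theta$ with coordinates in $[-\rho,\rho]$ and $\sum_i\ell(\theta_i)\ge b$.
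\end{lem}
\noindent\emph{Proof.} The test will be nondecreasing in $W$. Multiplying $\theta$ by a factor in $(0,1)$ lowers $G_\theta$ pointwise, so it is enough to treat $\sum_i\ell(\theta_i)=b$. If $m=0$, reject for large $W(a)$. This is the Neyman--Pearson test against the single point of $\cA(b)$, and $G_\theta(a)\ge G_a(a)$ by Lemma \ref{lem1}(2) with $v=a/y$.

Let $m\ge1$. The level $\alpha$ tests form a weakly compact convex subset of $L^2$, and the priors on $\cA_\rho$ form a compact convex set. Average power is bilinear and separately continuous. By the minimax theorem \citep{Sion} there is a saddle point $(\psi,\pi)$, with value $\beta_\rho\ge\beta(b)$. Thus $\EE_\vartheta\psi\ge\beta_\rho$ on $\cA_\rho$, with equality on the support of $\pi$, and $\psi$ is most powerful against the $\pi$-mixture. The likelihood ratio of this mixture is $\Lambda_\pi(W)$, where
\[
\Lambda_\pi(w)=\int\exp\{mw(a)+w(\tilde a)-\|\nu(\vartheta)\|^2/2\}\,\pi(d\vartheta).
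\]
It is strictly increasing in $Z_2$, so its law has no atoms. Hence $\psi=I(\Lambda_\pi(W)>\kappa)$ almost surely, for some $\kappa$. For $G\in C[0,\rho]$ put
\[
\Pi(G)=\EE_0\,I(\Lambda_\pi(W+G)\le\kappa),
\]
so that $\Pi(G_\theta)=1-\EE_\theta\psi$. This functional is nonincreasing in $G$. It is also log-concave, because $\{\Lambda_\pi\le\kappa\}$ is closed and convex and Gaussian measures are log-concave \citep{Bor}. We must show that $\Pi(G_\theta)\le1-\beta_\rho$.

If $J(\vartheta^-)\le J(\theta)\le J(\vartheta^+)$, take $\vartheta\in\cA_\rho$ with $J(\vartheta)=J(\theta)$. Lemma \ref{lem4}(1) gives $\Pi(G_\theta)\le\Pi(G_\vartheta)\le1-\beta_\rho$.

Otherwise let $\vartheta^*=\vartheta^-$ if $J(\theta)<J(\vartheta^-)$, and $\vartheta^*=\vartheta^+$ if $J(\theta)>J(\vartheta^+)$. In the second case Lemma \ref{lem4}(2) shows that $\vartheta^+=(a_m,\cdots,a_m,0)$. So in both cases Lemma \ref{lem4}(3) applies at $\vartheta^*$. Write $a^*$ for the common value of the nonzero coordinates of $\vartheta^*$, and $J^*=J(\vartheta^*)$.

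If $\pi$ is the point mass at $\vartheta^*$, then $\psi$ rejects for large $W(a^*)$. Since $a_{m+1}\le y<a_m$, the signs of $\dot G$ give $\{J(\theta)-J^*\}\dot G(a^*)\ge0$. Hence $G_\theta(a^*)\ge G_{\vartheta^*}(a^*)$, as required.

If not, the support of $\pi$ contains some $\vartheta^\circ\ne\vartheta^*$, and $J^*$ lies strictly between $J(\vartheta^\circ)$ and $J(\theta)$. The function $f(t)=\Pi(G_{\vartheta^*}+(t-J^*)\dot G)$ is log-concave. Applying Lemma \ref{lem4}(3) with $\vartheta^\circ$ in the role of $\theta$,
\[
f(J(\vartheta^\circ))\ge\Pi(G_{\vartheta^\circ})=1-\beta_\rho\ge f(J^*)>0.
\]
The last inequality holds because $\alpha<1$ and the laws of $Z$ under $\vartheta^*$ and $0$ are equivalent. Log-concavity now gives $f(J(\theta))\le f(J^*)$. Applying Lemma \ref{lem4}(3) to $\theta$ itself, we get $\Pi(G_\theta)\le f(J(\theta))\le1-\beta_\rho$. \hfill$\square$

\medskip
\noindent\textbf{Step 4: return to the sample.} Fix a small $\varepsilon>0$. Choose $K$ so large that $s_K^2=\sum_{j=1}^K1/(4j)$ satisfies $\Phi(-s_K/4)\le\varepsilon$. Then choose $\rho\in(y,\sqrt y)$ with $(\rho^2/y)^K\ge1/2$, and $M>b$ with $\Phi(M/\sigma-z_{1-\varepsilon})\ge1-\varepsilon$.

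Let $\psi$ be the test of Lemma \ref{lem5}. On the set of $\theta$ with $\max_i|\theta_i|\le\rho$ and $\sum_i\ell(\theta_i)\le M$, we have $|\nu_k(\theta)|\le C(\rho/\sqrt y)^k$, so $\EE_0e_\theta^2$ is bounded. Approximating $\psi$ in $L^2$, we find a uniformly continuous function $\tilde\psi$ of finitely many coordinates, with values in $[0,1]$, such that $|\EE_\theta(\tilde\psi-\psi)|\le\varepsilon$ on this set, which contains $\theta=0$. Let $\psi_n$ be the maximum of the following four tests:
\begin{itemize}
\item[(a)] LRT at level $\varepsilon$;
\item[(b)] $I(|\tr(S_n)-p|>p^{1/4}/2)$;
\item[(c)] $I(\sum_{j=1}^KT_{2j}/\sqrt{4j}>s_K^2/4)$;
\item[(d)] $\tilde\psi(T)$.
\end{itemize}
Its power does not depend on $\mu$, and its size is at most $\alpha+3\varepsilon+o(1)$.

Take any sequence with $L_l(\Sigma_p)\ge b$. By passing to subsequences it suffices to treat four cases. If $L_l(\Sigma_p)>M$, test (a) has power at least $1-\varepsilon-o(1)$. If $L_l(\Sigma_p)\le M$ and $|\tr(\Sigma_p)-p|>p^{1/4}$, the power of (b) tends to one, because $\mathrm{Var}(\tr S_n)=2\tr(\Sigma_p^2)/N=O(1)$. In the remaining two cases Lemma \ref{lem2} applies. If $\max_i|\theta_i|>\rho$, the statistic in (c) is asymptotically normal with variance $s_K^2$ and mean
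\[
\sum_{j=1}^K\frac1{4j}\sum_i(\theta_i^2/y)^j\ge s_K^2/2,
\]
so (c) has power at least $1-\varepsilon-o(1)$. If $\max_i|\theta_i|\le\rho$, the power of (d) is $\EE_\theta\tilde\psi+o(1)\ge\beta(b)-\varepsilon-o(1)$.

For large $n$ the test $\alpha\psi_n/(\alpha+4\varepsilon)$ has level $\alpha$. Letting $\varepsilon\to0$ gives $\liminf\beta_n(b)\ge\beta(b)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}
As $\cA(b)$ is one point, the formula for $\beta(b)$ follows from the Neyman--Pearson lemma and (\ref{inner}). It remains to bound the power of $R_n$ from below. Note that $a<\min(1,y)$, so $\gamma>0$ and $v_n\to a/y$. Up to an additive constant, $R_n$ equals
\[
R(\Sigma_p)=v_n\tr(Y'\Sigma_pY)-\log|Y'\Sigma_pY+\gamma I_N|,
\]
which for each $Y$ is a convex function of $\Sigma_p$.

With $t=a/\sqrt y$ and $z=1+y-\sqrt y(\zeta+\zeta^{-1})$, we have $z+\gamma=(y/a)(1-t\zeta)(1-t/\zeta)$. Therefore
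\[
\frac ayz-\log(z+\gamma)=\text{const}+\sum_{k\ge2}\frac{t^k}k(\zeta^k+\zeta^{-k}).
\]
By (\ref{cov}), $R(I_p)$ is, after centering, asymptotically normal with variance $2\ell(a^2/y)$.

Consider first a sequence with $L_l(\Sigma_p)=b$, and put
\[
r(\Sigma_p)=p\int\{v_nz-\log(z+\gamma)\}\,dF^{c,H_p}(z).
\]
We use the Shannon transform identity \citep{TV} in the form
\begin{equation}\label{shannon}
p\int\log(1+z/\gamma)\,dF^{c,H_p}=\min_{q>0}\Big\{\sum_i\log(1+\lambda_iq)+N(\gamma q-1-\log(\gamma q))\Big\}.
\end{equation}
To verify it, note that the expression in braces is strictly convex in $\log q$, and by (\ref{mp}) it is stationary at $q=\underline m(-\gamma)$. Both sides then have derivative $N\underline m(-\gamma)-N/\gamma$ in $\gamma$, and both vanish as $\gamma\to\infty$.

For $\Sigma_p=I_p$ the minimizer is $q=v_n/(1-v_n)$, for which $(1+\lambda_iq)/(1+q)=1-v_n\theta_i$. Insert this $q$ in (\ref{shannon}) for general $\Sigma_p$, and use $p\int z\,dF^{c,H_p}=\tr(\Sigma_p)$. By Lemma \ref{lem1}(2),
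\begin{equation}\label{drift}
r(\Sigma_p)-r(I_p)\ge\sum_i\ell(v_n\theta_i)\ge\ell(v_na)\to\ell(a^2/y).
\end{equation}

Next we compare $R(\Sigma_p)$ and $R(I_p)$ at the same $Y$ through the Gaussian Poincar\'e inequality, as in \cite{HJS}. The gradient of $R(\Sigma_p)$ in $Y$ is
\[
2\Sigma_pY\{v_nI_N-(Y'\Sigma_pY+\gamma I_N)^{-1}\}.
\]
By the resolvent identity, the gradient of $R(\Sigma_p)-R(I_p)$ has Frobenius norm at most $C\|\Sigma_p-I_p\|_F(1+\|Y\|^3)$. Since $E\|Y\|^6=O(1)$, the variance of this difference is $O(1/N)$. Thus $R(\Sigma_p)-R(I_p)=d_n+o_P(1)$ for constants $d_n$. By the theorem of \cite{BS}, $R_n-r(\Sigma_p)$ under $\Sigma_p$ and $R_n-r(I_p)$ under $I_p$ have the same limit law. This forces $d_n=r(\Sigma_p)-r(I_p)+o(1)$, and (\ref{drift}) yields
\begin{equation}\label{path}
R(\Sigma_p)-R(I_p)\ge\ell(a^2/y)-o_P(1).
\end{equation}

For an arbitrary sequence with $L_l(\Sigma_p)\ge b$, choose $s_p\in(0,1]$ so that $\Sigma_p^*=I_p+s_p(\Sigma_p-I_p)$ has loss $b$. By convexity,
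\[
R(\Sigma_p)-R(I_p)\ge s_p^{-1}\{R(\Sigma_p^*)-R(I_p)\}.
\]
The term in braces is positive with probability tending to one, so (\ref{path}) holds for $\Sigma_p$ as well. The power is therefore at least
\[
\Phi\Big(\frac{\ell(a^2/y)}{\sqrt{2\ell(a^2/y)}}-z_{1-\alpha}\Big)-o(1)=\beta(b)-o(1),
\]
as required. \hfill$\square$

\subsection{Proof of Theorem \ref{thm4}}
Constants in this proof depend only on $y$ and $\alpha$.

\medskip
\noindent\textbf{The upper bound in (\ref{gap}).} Write $b=mb_0+\ell(\tilde a)$ with $0<\tilde a\le y$, and take $\vartheta=(y,\cdots,y,\tilde a)\in\cA(b)$. Then
\[
\nu(\vartheta)=\frac b{b_0}\nu(y)+\xi,\qquad\xi=\nu(\tilde a)-\frac{\ell(\tilde a)}{b_0}\nu(y).
\]
By (\ref{inner}) the two terms are orthogonal, and the first has norm $b/\sigma$. As a function of $\tilde a\in[0,y]$, the vector $\xi$ is smooth, vanishes at $y$ and is $O(\tilde a^2)$ at $0$. Hence
\[
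\|\xi\|\le C\min\{\ell(\tilde a),b_0-\ell(\tilde a)\}=C\dist(b,b_0\mathbb{Z}).
\]
By the Neyman--Pearson lemma, $D(b)\le\|\nu(\vartheta)\|\le b/\sigma+\sigma\|\xi\|^2/(2b)$.

\medskip
\noindent\textbf{The lower bound in (\ref{gap}).} For $q(t)=\sum_{k\ge2}q^{(k)}t^k$ analytic in the unit disc, put
\[
V(q)=\sum_{k\ge2}\sqrt{2k}\,y^{k/2}q^{(k)}Z_k.
\]
This variable is normal with mean $\sum_iq(\vartheta_i)$ under $\EE_\vartheta$, and its covariance with $V(\ell)$ is $2q(y)$. In particular $V_0=V(\ell)/\sigma$ is $N(b/\sigma,1)$ for $\vartheta\in\cA(b)$, which gives $D(b)\ge b/\sigma$. Let $j_0$ be an integer nearest to $b/b_0$, and write $j_0-b/b_0=s\delta$ with $s=\pm1$ and $\delta\ge0$. We may assume that $\delta>0$.

We improve on $V_0$ with a statistic that counts the spikes near $y$. The polynomial $P(t)=3(t/y)^2-2(t/y)^3$ has $P(0)=0$, $P(y)=1$ and $P'(0)=P'(y)=0$. So there is $C_0$ such that
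\[
q_1(t):=C_0t^2(t-y)^2\ge\min\{|P(t)|,|P(t)-1|\},\qquad0\le t\le1.
\]
Put $q_2=P-\ell/b_0$ and $V=(V_1,V_2)'=(V(q_1),V(q_2))'$. Since $q_1(y)=q_2(y)=0$, the vector $V$ is independent of $V_0$. Its covariance matrix $\Omega$ is nonsingular, because $q_1$ and $q_2$ are linearly independent.

Let $u=(u_1,u_2)'$ be the mean of $V$ at $\vartheta\in\cA(b)$. Then $u_1\ge0$, and $u_2+b/b_0=\sum_iP(\vartheta_i)$ is within $u_1$ of an integer. If $u_1+|u_2|<1/2$, this integer must be $j_0$. In that case $|u_2-s\delta|\le u_1$, and so
\begin{equation}\label{small}
\delta\le u_1+su_2<1/2.
\end{equation}
Define
\[
\chi=\frac12-\exp\Big(-\frac12V'\Omega^{-1}V\Big)+\eta\sin(V_1+sV_2).
\]
Its expectation is
\[
\frac12\big(1-e^{-u'\Omega^{-1}u/4}\big)+\eta\,e^{-\mathrm{Var}(V_1+sV_2)/2}\sin(u_1+su_2).
\]
Choose $\eta\in(0,1/4]$ so small that the first term is at least $2\eta$ whenever $|u_1|+|u_2|\ge1/2$. Using (\ref{small}) in the opposite case, we obtain a constant $c_1>0$ with
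\[
|\chi|\le1,\qquad\EE_0\chi=0,\qquad\EE_\vartheta\chi\ge c_1\delta\quad\text{for all }\vartheta\in\cA(b).
\]

For real $t$ and $|w|\le1/(1+|t|)$, one has $\Phi(t+w)=\Phi(t)+\Phi'(t)\{w+O((1+|t|)w^2)\}$ with an absolute constant. Apply this to $w=\varepsilon\chi$, and to the number $w\in[-\varepsilon,\varepsilon]$ with $\Phi(t+w)=E\Phi(t+\varepsilon\chi)$. We get, under any law of $\chi$,
\begin{equation}\label{probit}
\Phi^{-1}\big(E\Phi(t+\varepsilon\chi)\big)=t+\varepsilon E\chi+O((1+|t|)\varepsilon^2),\qquad0\le\varepsilon\le\frac1{1+|t|}.
\end{equation}
Consider the test $I(V_0+\varepsilon\chi>z^*)$ of size $\alpha$, with $\varepsilon=c_2\delta/(1+b)$ and $c_2>0$ small. Clearly $|z^*-z_{1-\alpha}|\le\varepsilon$, and (\ref{probit}) under $\EE_0$ with $t=-z^*$ improves this to $O(\varepsilon^2)$. Using (\ref{probit}) under $\EE_\vartheta$ with $t=b/\sigma-z^*$, we find
\[
D(b)-\frac b\sigma\ge c_1\delta\varepsilon-C(1+b)\varepsilon^2\ge\frac{c_1c_2\delta^2}{2(1+b)}.
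\]
This proves the lower bound when $b$ is bounded away from zero. As $b\to0$, Theorem \ref{thm3} gives $D(b)/b\to1/y$, and $1/y>1/\sigma$ because $\sigma^2=2\ell(y)>y^2$. Since $\dist(b,b_0\mathbb{Z})=b$ for small $b$, the bound holds there too. By Theorem \ref{thm1}, LRT is minimax at $b$ exactly when $D(b)=b/\sigma$, so part (1) is proved.

\medskip
\noindent\textbf{Part (2).} Let $\vartheta=(y,\cdots,y)\in\cA(kb_0)$. The most powerful level $\alpha$ test against $\vartheta$ is $I(V_0>z_{1-\alpha})$, and its power is $\beta(kb_0)$. Let $(\psi_\infty,\phi_\infty,Z,e_\vartheta(Z))$ be any subsequential null limit of $(\psi_n,\phi,T,\Lambda_{n,\vartheta})$. Both $\psi_\infty$ and $\phi_\infty$ take values in $[0,1]$ and have expectation at most $\alpha$. After multiplication by $e_\vartheta(Z)$, both have expectation at least $\beta(kb_0)$. By the uniqueness part of the Neyman--Pearson lemma, both equal $I(V_0>z_{1-\alpha})$ almost surely. Hence $E_I|\psi_n-\phi|\to0$.

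Now take any $b>0$ and any $\vartheta\in\cA(b)$. Since $E_I\Lambda_{n,\vartheta}^2$ is bounded, the Cauchy--Schwarz inequality and Theorem \ref{thm1} give
\[
E_I(\psi_n\Lambda_{n,\vartheta})=E_I(\phi\Lambda_{n,\vartheta})+o(1)\to\Phi(b/\sigma-z_{1-\alpha}).
\]
The left side is an average of the power of $\psi_n$ over alternatives with loss at least $b$, so it bounds the smallest power from above. By part (1), the limit is less than $\beta(b)$ unless $b/b_0$ is an integer. \hfill$\square$

\subsection{Proof of Theorem \ref{thm5}}
The matrices (\ref{sigmaU}) have trace $p$, so $L_s=L_l$ for them. A level $\alpha$ test of sphericity has level $\alpha$ at $I_p$. Step 1 of the proof of Theorem \ref{thm2} therefore applies unchanged.

For the other direction, put $\tau=\tr(S_n)/p$ and replace $S_n$ by $S_n/\tau$ in all statistics. They become scale invariant, so we may assume $\tr(\Sigma_p)=p$, and then $L_s(\Sigma_p)=L_l(\Sigma_p)$. We check that Theorem \ref{thm1} and Lemma \ref{lem2} survive this replacement.

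First, $E\tau=1$ and $\mathrm{Var}(\tau)=2\tr(\Sigma_p^2)/(Np^2)\le2/N$. Since $\|\Sigma_p-I_p\|_F\le p$, Lemma \ref{lem1} gives $\tr(\Sigma_p^2)\le Cp(1+L_l(\Sigma_p))$. The replacement changes the left side of (\ref{decomp}) by
\[
-p(\tau-1-\log\tau)=O_P\big((1+L_l(\Sigma_p))/N\big),
\]
which can be absorbed into $\epsilon_n$. So Theorem \ref{thm1} holds for Mauchly's test, in agreement with \cite{HJS}.

Second, if $L_l(\Sigma_p)$ is bounded, then $\tau-1=O_P(1/p)$ and
\[
\tr f_k(S_n/\tau)-\tr f_k(S_n)=-p(\tau-1)\int zf_k'(z)\,dF^{c,\delta_1}(z)+o_P(1).
\]
Equation (\ref{center}) for the matrix $(1+1/p)I_p$ shows that the integral tends to zero when $k\ge2$. So Lemma \ref{lem2} continues to hold.

Step 4 of the proof of Theorem \ref{thm2} now applies, with test (b) omitted, and shows that the minimax power tends to $\beta(b)$. Inequality (\ref{gap}) concerns only the Gaussian model, and the proof of Theorem \ref{thm4}(2) is unchanged. \hfill$\square$

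\end{document}
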